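# The Price of Predictable Square Roots in Adaptive Inference for M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic normality of an M-estimator on bandit data can be restored by multiplying each score by an inverse square root of its conditional covariance. With $d\ge2$ parameters there are many such roots, and they give different confidence ellipsoids. We ask how much volume is lost because each root must be chosen before the later treatment policies are known.

When propensities are at least $\epsilon$, the symmetric root in current use can give an ellipsoid larger than the best in hindsight by a factor of order $\epsilon^{-(d-1)/2}$. A change of measurement units is enough to cause this. We show that a recursion from ellipsoidal calculus lowers the factor to order $(\log 1/\epsilon)^{(d-1)/2}$, and that no predictable rule has a better order. In terms of a logarithmic growth parameter $\Lambda\to\infty$, the minimax volume ratio is $\{\Lambda/(2d-2)\}^{(d-1)/2}$ up to a factor between $0.9$ and $1$, in every dimension. This factor tends to $1$ as the dimension grows.

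## 1 Introduction

Bandit algorithms change their treatment probabilities in response to earlier outcomes. The variance of an estimating equation then depends on the path of the experiment, and its normalized sum need not be Gaussian. For a scalar target, a standard remedy is to divide each term by its conditional standard deviation (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021). Leiner et al. (2026) extend this to smooth scalar functionals of nonparametric M-estimands.

For vector targets, Zhang et al. (2021) use scalar weights under a correctly specified model, and Guo and Xu (2026) allow misspecification under a stability condition on the policies. Leiner, Dunn and Ramdas (2025) need neither restriction. They solve

$$\sum_{t=1}^T \hat V_t^{-1/2}s_t(\theta)=0, \tag{1}$$

where $s_t$ is an augmented inverse propensity weighted score and $\hat V_t$ estimates its conditional covariance. Lin et al. (2025) use inverse square roots in a similar way for partially linear models.

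Equation (1) contains a choice with no real scalar counterpart. If $O_t$ is orthogonal and known before round $t$, then $O_t\hat V_t^{-1/2}$ stabilizes the variance equally well. This freedom is familiar for a single covariance matrix (Kessy et al., 2018), where it has no effect on a Wald region. In (1), however, roots of different matrices are added, and their relative orientations determine how much signal survives in the sum. The best orientations depend on policies that have not yet been chosen. *How close can a predictable choice of roots come to the best choice in hindsight?*

The same sums arise in control theory, as inner ellipsoidal approximations to sums of ellipsoids (Kurzhanski and Varaiya, 2000). The largest inner ellipsoid for two summands is due to Chernousko (1994), and the rule we analyze repeats his step. The optimum in hindsight is a matrix power mean of Lim and Pálfia (2012). Logarithmic costs of working online also occur in row sampling (Cohen et al., 2020; Woodruff and Yasuda, 2023), where the objective is the number of rows retained. We know of no published work that determines the minimax loss from choosing roots online.

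### 1.1 Our Contributions

We call the ratio of a rule's confidence volume to the best volume in hindsight its *price*. Theorem 1 computes the exact worst-case price of the symmetric root. Theorem 2 gives a logarithmic bound for the recursive rule on every covariance sequence. Theorem 3 gives a lower bound for all predictable rules, which matches Theorem 2 asymptotically to within ten percent in volume. In particular, the unavoidable price is unbounded already for two parameters.

The upper bound combines a log-determinant potential, as in Lai and Wei (1982), with an estimate on adjugates that removes one dimension from the exponent. The lower bound uses random signs with geometrically shrinking steps, a device familiar from online learning (Rakhlin et al., 2015).

### 1.2 Paper Outline

Section 2 reduces the comparison of confidence regions to a determinant. Section 3 states the upper and lower bounds, Section 4 describes their use, and Section 5 discusses limitations. Proofs are in the Appendix.

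### 1.3 Notation

Throughout, $d\ge2$ and $n:=d-1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\preceq$ for the positive semidefinite order, $\operatorname{adj}$ for the adjugate, and $V^{-1/2}$ for the symmetric inverse square root. Dots denote derivatives in $\theta$.

## 2 Problem Setup

We use the setting of Leiner, Dunn and Ramdas (2025). Contexts and potential outcomes are i.i.d. In round $t$, an action $A_t$ is drawn from a policy $\pi_t(\cdot\mid X_t)$ determined by the history $\mathcal H_{t-1}$, and $Y_t=Y_t(A_t)$ is observed. The target $\theta^\star$ maximizes $\mathbb E_{\pi_e}m_\theta(X,A,Y)$ for a fixed evaluation policy $\pi_e$. The working model may be misspecified.

Given a predictor $f_t$ fitted to $\mathcal H_{t-1}$, put $g_{t,a}(\theta)=\dot m_\theta(X_t,a,f_t(X_t,a))$. The score is

$$s_t(\theta)=\sum_a\pi_e(a\mid X_t)\left[g_{t,a}(\theta)+\frac{\mathbb 1_{A_t=a}}{\pi_t(a\mid X_t)}\{\dot m_\theta(X_t,a,Y_t)-g_{t,a}(\theta)\}\right].$$

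Its conditional mean is $\Psi(\theta):=\mathbb E_{\pi_e}\dot m_\theta$ in every round. Let $V_t=\operatorname{Var}(s_t(\theta^\star)\mid\mathcal H_{t-1})$.

**Assumption 1.** The parameter space is compact and convex. The point $\theta^\star$ is interior and is the only zero of $\Psi$, and $J=\dot\Psi(\theta^\star)$ is invertible. Each $s_t$ is twice continuously differentiable, and
$$\sup_t\mathbb E\sup_\theta\left(\|s_t\|^4+\|\dot s_t\|^2+\|\ddot s_t\|\right)<\infty.$$

**Assumption 2.** There are $\mathcal H_{t-1}$-measurable symmetric matrices $\hat V_t$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that $T^{-1}\sum_t\|\hat V_t-V_t\|\overset p\to0$.

Call $W\in\mathbb R^{d\times d}$ a *root* of $V$ if $WVW^\top=I$. Call it a *subroot* if $WVW^\top\preceq I$, or equivalently $W^\top W\preceq V^{-1}$. The central limit theorem for (1) extends routinely to other roots.

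**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $W_t$ be an $\mathcal H_{t-1}$-measurable root of $\hat V_t$, and suppose $S_T:=\sum_{t\le T}W_t$ satisfies $\|S_T^{-1}\|=O_p(1/T)$. If $\sum_tW_ts_t(\hat\theta)=o_p(\sqrt T)$, then*

$$\frac1{\sqrt T}\sum_{t=1}^TW_t\dot s_t(\hat\theta)(\hat\theta-\theta^\star)\overset d\to N(0,I_d).$$

*The associated $(1-\alpha)$ Wald ellipsoid has volume $(1+o_p(1))\,c_{d,\alpha}T^{d/2}/|\det(S_TJ)|$, where $c_{d,\alpha}$ is a constant.*

The choice of roots therefore affects the volume only through $|\det S_T|$. From now on, $V_1,\dots,V_T$ denote the positive definite matrices supplied to the procedure, whether exact or estimated.

**The price of a rule.** Define

$$\mathrm{OPT}=\max\Big\{\Big|\det\sum_tZ_t\Big|: Z_t\text{ is a subroot of }V_t\Big\},\qquad \rho=\frac{\mathrm{OPT}}{|\det S_T|}.$$

The maximum is attained by roots (Lemma 1), so the price $\rho$ is the volume ratio described above. A *predictable rule* selects a subroot $W_t$ from $V_1,\dots,V_t$. It may be randomized and may know $T$. In an experiment it may also use the past data and the policies up to round $t$.

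**Two measures of variation.** A sequence has *spread at most $\kappa$* if $U/\kappa\preceq V_t\preceq U$ for some $U\succ0$ and all $t$.

Next, suppose the first $\tau$ rounds share one covariance, as in a pilot phase. The choice $\tau=1$ is always allowed. The sequence has *growth at most $\Lambda$* if
$$\mathrm{OPT}\le e^\Lambda\det(\tau V_1^{-1/2}).$$
Neither notion depends on coordinates. Spread at most $\kappa$ implies growth at most $d\log(\sqrt\kappa\,T/\tau)$.

**Example 1 (Effect of units).** Take two doses $0$ and $\delta$, no contexts, unit noise variance, uniform $\pi_e$ and exact predictions. Let $m_\theta=-(y-\theta_0-\theta_1a)^2$. If $p_t$ is the probability of dose $\delta$, then

$$V_t=\begin{pmatrix}1/\{p_t(1-p_t)\}&\delta/p_t\\ \delta/p_t&\delta^2/p_t\end{pmatrix}.$$

Suppose an $\epsilon$-greedy algorithm favors each arm in half of the rounds. The matrix $V_t^{-1/2}\operatorname{diag}(1,\delta)$ has two triangular limits.

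- As $\delta\to\infty$, it becomes upper triangular with diagonal $(\sqrt{1-p_t},\sqrt{p_t})$. By Proposition 2(d) below, the price of the symmetric root tends to $1$.
- As $\delta\to0$, it becomes lower triangular with diagonal $(\sqrt{p_t(1-p_t)},1)$. The price tends to $\frac12+\frac14\{\epsilon(1-\epsilon)\}^{-1/2}$.

At $\epsilon=0.01$, recording the same doses in different units can therefore triple the area of the confidence region for the two arm means.

## 3 Main Results

We first determine how bad the effect in Example 1 can be. Let

$$\Phi_d(\kappa)=\max_{r\in\{0,\dots,d\}}\ \kappa^{-r/2}\Big(1+\frac rd(\sqrt\kappa-1)\Big)^d.$$

Its $d$-th root is a finite-dimensional form of the ratio of Specht (1960). As $\kappa\to\infty$, $\Phi_d(\kappa)\sim d^{-d}\kappa^{(d-1)/2}$.

**Theorem 1.** *Over sequences with spread at most $\kappa$, the supremum of the price of $W_t=V_t^{-1/2}$ is exactly $\Phi_d(\kappa)$. It is approached by rescaling the coordinates of one fixed sequence.*

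To remove the dependence on coordinates, take the symmetric root in the coordinates in which the current sum is the identity:

$$W_1=V_1^{-1/2},\qquad M_t=(S_{t-1}V_tS_{t-1}^\top)^{-1/2},\qquad W_t=M_tS_{t-1}. \tag{2}$$

Then $W_t$ is a root of $V_t$, and $S_t=(I+M_t)S_{t-1}$ is invertible. We call (2) the *aligned root*. It is Chernousko's step written in terms of weights.

**Proposition 2.** *The aligned root has the following properties.*

*(a) If every $V_t$ is replaced by $LV_tL^\top$ with $L$ invertible, then $W_t$ is replaced by $OW_tL^{-1}$ for a single orthogonal $O$.*

*(b) For every $c\neq0$, $\ \|S_T^{-\top}c\|^{-1}\ge\sum_t(c^\top V_tc)^{-1/2}$.*

*(c) Its price is at most $\Phi_d(\kappa)$ on sequences with spread at most $\kappa$.*

*(d) If $V_t=LD_tL^\top$ with every $D_t$ diagonal, then its price is $1$ and $\mathrm{OPT}=\det(\sum_tD_t^{-1/2})/|\det L|$.*

Part (b) verifies the condition on $S_T^{-1}$ in Proposition 1. The next theorem replaces $\kappa$ by $\log\kappa$ in the order of the bound in part (c).

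**Theorem 2.** *On every sequence with growth at most $\Lambda$, the aligned root satisfies*

$$\rho\le\Big(1+\frac{\Lambda}{2(d-1)}\Big)^{(d-1)/2}.$$

*On every sequence with spread at most $\kappa$, it satisfies $\rho\le(1+\sqrt{\log\kappa})^{d-1}$.*

Neither bound requires the covariances to converge or vary slowly. The recursion makes no provision for future rounds, so one might expect a rule that hedges to do much better. Our main result shows otherwise. Let $\rho_d^*(\Lambda)$ be the infimum, over predictable rules, of the supremum of $\mathbb E\rho$ over finite sequences with growth at most $\Lambda$.

**Theorem 3.** *For every $d\ge2$, with $n=d-1$,*

$$\gamma_d\le\liminf_{\Lambda\to\infty}\frac{\rho_d^*(\Lambda)}{\{\Lambda/(2n)\}^{n/2}}\le\limsup_{\Lambda\to\infty}\frac{\rho_d^*(\Lambda)}{\{\Lambda/(2n)\}^{n/2}}\le1,$$

*where*

$$\gamma_d=\sup_{h>0}\left[\frac{\tanh(h/2)}{h/2}\,(1-e^{-2nh})\right]^{n/2}.$$

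*Moreover, $\gamma_d>0.9$ for all $d$, and $\gamma_d=1-O(\log^2d/d)$.*

The hard sequences occur in bandit problems. Suppose the score is either unaugmented or augmented by its exact conditional mean. Then

$$V_t=V_X+\mathbb E_X\sum_a\frac{\pi_e(a\mid X)^2\,\Sigma(X,a)}{\pi_t(a\mid X)} \tag{3}$$

for positive semidefinite $V_X$ and $\Sigma$ that do not depend on $t$.

**Corollary 1.** *Fix $d$, and consider problems of the form (3) with all propensities at least $\epsilon$. As $\epsilon\to0$:*

1. *The worst-case price of the symmetric root is of order $\epsilon^{-(d-1)/2}$.*
2. *The worst-case price of the aligned root is of order $(\log1/\epsilon)^{(d-1)/2}$.*
3. *Every predictable rule has worst-case expected price at least of order $(\log1/\epsilon)^{(d-1)/2}$.*

*The lower bounds hold for two-armed least squares problems at arbitrarily long horizons, even if the rule knows the law of the contexts and outcomes.*

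### An illustration: two parameters

The mechanism behind Theorem 3 is visible when $d=2$. Suppose round $t$ is informative almost only about $\xi_t\theta_1+\theta_2$, with root precision $2^t$. Let the slope $\xi_t$ then move by $\pm2^{-t}$ according to a fair coin.

After $N$ rounds, the combination $\xi_N\theta_1+\theta_2$ is known very accurately. The area of the ellipse depends on what is known about $\theta_1$ given this combination. Round $t$ contributes $2^t(\xi_t-\xi_N)$ to that direction. This contribution has typical size one, and its sign is decided after round $t$.

In hindsight the signs can be matched, and the contributions add to order $N$. Under any predictable orientation their sum is a martingale transform, of order at most $\sqrt N$. The same loss can be imposed in $d-1$ directions at once.

## 4 Practical Strategies for Constructing Confidence Regions

The aligned root uses the same inputs as (1), has no tuning parameter, and costs $O(d^3)$ operations per round.

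**Algorithm 1: Confidence regions with aligned roots**

1. Obtain predictable covariance estimates $\hat V_1,\dots,\hat V_T$.
2. Apply (2) to these estimates to obtain $W_1,\dots,W_T$.
3. Solve $\sum_tW_ts_t(\hat\theta)=0$.
4. Return $\{\theta:\|T^{-1/2}\sum_tW_t\dot s_t(\hat\theta)(\hat\theta-\theta)\|^2\le\chi^2_{d,1-\alpha}\}$.

By Proposition 2(a), the output transforms correctly under changes of units or of the reference treatment, provided the $\hat V_t$ do. By part (d), exact covariances give price one in any context-free bandit with a saturated mean model and exact predictions, however the arms are coded.

For a contrast $\beta^\top\theta$, put $c=J^{-\top}\beta$. To first order, the reported standard error is $\sqrt T\|S_T^{-\top}c\|$. By part (b), this never exceeds $\sqrt T/\sum_t(c^\top V_tc)^{-1/2}$, the standard error from scalar stabilization of $c^\top s_t$. This compares standard errors only. Since $S_T$ is random, Proposition 1 justifies intervals obtained by projecting the ellipsoid, with the $\chi^2_d$ critical value.

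## 5 Conclusion

Choosing square roots predictably has an unavoidable cost as soon as there are two parameters. The cost is a power of the logarithm of the inverse propensity floor, and the aligned root attains it with nearly the best constant. Three limitations remain.

**The exact constant.** For fixed $d$, Theorem 3 leaves a gap between $\gamma_d$ and $1$. We do not know whether the minimax constant equals either endpoint.

**The class of procedures.** Our results concern weights that control the variance in each round, or on average within each batch. Methods that control only the total variance (Deshpande et al., 2018; Ying et al., 2023) form a larger class. We make no claim of efficiency among all estimators.

**Moderate spread.** The logarithmic bounds improve on Proposition 2(c) only when $\kappa$ is large. We have not studied typical gains by simulation, and we take the covariance estimates of Assumption 2 as given.

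## Appendix A: Preliminaries

The matrix facts below can be found in, or follow directly from, Horn and Johnson (2013).

**Fact 1.** For conformable matrices, $\|BC\|_*\le\|B\|_F\|C\|_F$ and $|\operatorname{tr}BC|\le\|B\|\|C\|_*$. For $B\in\mathbb R^{d\times d}$:

- $|\det B|^{1/d}\le\|B\|_*/d$.
- $\|\operatorname{adj}B\|$ is the product of the $d-1$ largest singular values of $B$.
- $|\det B|$ is at most the product of the column norms of $B$ (Hadamard).

**Fact 2 (Minkowski).** If $B,C\succeq0$, then $\det(B+C)^{1/d}\ge(\det B)^{1/d}+(\det C)^{1/d}$.

**Fact 3 (a case of Schur–Horn).** For each $r\in\{0,\dots,d\}$ there is an orthogonal projection of rank $r$ whose diagonal entries all equal $r/d$.

**Lemma 1.** *Every maximizer in the definition of $\mathrm{OPT}$ consists of roots.*

*Proof.* Let $Z=\sum_tZ_t$ be a maximizing sum, which is invertible. The subroots of $V_t$ form the convex set $\{OV_t^{-1/2}:\|O\|\le1\}$. Differentiating $\log|\det|$ shows that the $O$ corresponding to $Z_t$ maximizes $\operatorname{tr}(OV_t^{-1/2}Z^{-1})$ over this set. Since $V_t^{-1/2}Z^{-1}$ is invertible, its singular value decomposition shows that the maximizing $O$ is unique and orthogonal. ∎

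## Appendix B: Deferred Proofs

### B.1 Proof of Proposition 1

The $W_t$ are bounded and predictable. Hence $T^{-1}\sum_tW_t\{s_t(\theta)-\Psi(\theta)\}$ tends to zero in $L^2$ for each $\theta$. Its Lipschitz constant is $O_p(1)$, so the convergence in probability is uniform. Thus $T^{-1}S_T\Psi(\hat\theta)=o_p(1)$ and $\Psi(\hat\theta)=o_p(1)$. Compactness and uniqueness of the zero give $\hat\theta\overset p\to\theta^\star$.

The martingale differences $W_ts_t(\theta^\star)$ have bounded fourth moments. Their average conditional covariance is
$$I+T^{-1}\sum_tW_t(V_t-\hat V_t)W_t^\top\overset p\to I.$$
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $T^{-1/2}\sum_tW_ts_t(\theta^\star)\overset d\to N(0,I)$.

By dominated convergence, $\mathbb E[\dot s_t(\theta^\star)\mid\mathcal H_{t-1}]=J$. The bounds on $\dot s_t$ and $\ddot s_t$ then give
$$T^{-1}\sum_tW_t\dot s_t(\theta)=T^{-1}S_TJ+o_p(1)$$
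uniformly on the segment from $\theta^\star$ to $\hat\theta$. The matrix $T^{-1}S_TJ$ and its inverse are $O_p(1)$. Integrating along the segment gives the limit law, and taking determinants gives the volume. ∎

### B.2 Proof of Theorem 1

**Upper bound.** The singular values of $V_t^{-1/2}U^{1/2}$ lie in $[1,\sqrt\kappa]$. The ratio of their arithmetic mean to their geometric mean is convex in their logarithms. It is therefore largest when each is an endpoint, and so is at most $\Phi_d(\kappa)^{1/d}$. By Fact 1,

$$(\mathrm{OPT}\cdot\det U^{1/2})^{1/d}\le\frac1d\sum_t\|V_t^{-1/2}U^{1/2}\|_*\le\Phi_d(\kappa)^{1/d}\sum_t\det(V_t^{-1/2}U^{1/2})^{1/d}.$$

Consequently $\rho\le\Phi_d(\kappa)$ for any rule satisfying

$$|\det S_T|^{1/d}\ge\sum_t(\det V_t)^{-1/(2d)}. \tag{4}$$

The symmetric root satisfies (4) by Fact 2.

**Lower bound.** Take $\Pi$ from Fact 3. Put $P=I+(\kappa-1)\Pi$ and $L=\operatorname{diag}(a,a^2,\dots,a^d)$. Use one round for each of the $2^d$ diagonal sign matrices $D$, with $V_D^{-1}=LDPDL$. The spread is at most $\kappa$.

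Averaging $DBD$ over $D$ keeps only the diagonal of $B$. The roots $DP^{1/2}DL$ therefore give

$$\mathrm{OPT}\ge 2^{d^2}\Big(1+\frac rd(\sqrt\kappa-1)\Big)^d\det L.$$

Write $(LPL)^{1/2}=CL$. Then $C^\top C=P$, so $C$ is bounded in $a$ and $\det C=\kappa^{r/2}$. The symmetric roots are $DCLD$, and their sum has determinant $2^{d^2}\det L\prod_iC_{ii}$.

Symmetry of $CL$ gives $C_{ij}=a^{i-j}C_{ji}$. The entries above the diagonal therefore vanish as $a\to\infty$, and $\prod_iC_{ii}\to\kappa^{r/2}$. Choosing the maximizing $r$ finishes the proof. ∎

### B.3 Proof of Proposition 2

(a) Two roots of one matrix differ by an orthogonal factor on the left, which gives the claim for $t=1$. If $S_{t-1}$ becomes $OS_{t-1}L^{-1}$, then $M_t$ becomes $OM_tO^\top$, and $W_t$ becomes $OW_tL^{-1}$.

(b) Equality holds for $T=1$. For $t\ge2$, put $b=S_{t-1}^{-\top}c$. Then
$$S_t^{-\top}c=(I+M_t)^{-1}b,\qquad c^\top V_tc=\|M_t^{-1}b\|^2.$$
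Work in an eigenbasis of $M_t$, with eigenvalue vector $\mu$. The function $F(x)=(\sum_jb_j^2x_j^{-2})^{-1/2}$ is a multiple of a power mean of order $-2$. It is concave and homogeneous on the positive orthant, so $F(\mathbf 1+\mu)\ge F(\mathbf 1)+F(\mu)$. This says
$$\|S_t^{-\top}c\|^{-1}\ge\|S_{t-1}^{-\top}c\|^{-1}+(c^\top V_tc)^{-1/2}.$$

(c) Fact 2 applied to $I+M_t$ gives $|\det S_t|^{1/d}\ge|\det S_{t-1}|^{1/d}+|\det W_t|^{1/d}$. This implies (4).

(d) By (a), assume $L=I$. Then $W_t=D_t^{-1/2}$. Column $j$ of any sum of subroots has norm at most $\sum_t(D_t)_{jj}^{-1/2}$, and Hadamard's inequality gives the claim. ∎

### B.4 Proof of Theorem 2

Let $Z_t$ be any subroots, and write $Z_t=O_tW_t$ with $\|O_t\|\le1$. Interpolate the partial sums of $W_t$ and $Z_t$ linearly, obtaining paths $S(u)$ and $R(u)$ on $[0,T]$ that start at zero. Away from the integers,

$$S'=\Gamma S,\qquad R'=O\Gamma S,\qquad \Gamma\succ0,\qquad\|O\|\le1.$$

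Here $\Gamma=I/u$ on $(0,1)$, and $\Gamma=M_t\{I+(u-t+1)M_t\}^{-1}$ on $(t-1,t)$ for $t\ge2$. With $\Delta=|\det S|$, we have $\Delta'=\Delta\operatorname{tr}\Gamma$.

**Step 1: Reduction to $n$ singular values.** Jacobi's formula and Fact 1 give

$$|(\det R)'|=\Delta\,\big|\operatorname{tr}\{\operatorname{adj}(RS^{-1})\,O\Gamma\}\big|\le\|\operatorname{adj}(RS^{-1})\|\,\Delta'. \tag{5}$$

Fix $u>0$. Let $Q\in\mathbb R^{d\times n}$ hold the leading $n$ right singular vectors of $R(u)S(u)^{-1}$, and put $B=S(u)^{-1}Q$. Then $\|S(u)B\|_F^2=n$. By Fact 1 and the inequality of arithmetic and geometric means,

$$\|\operatorname{adj}(R(u)S(u)^{-1})\|\le\big(\|R(u)B\|_*/n\big)^n. \tag{6}$$

**Step 2: A bound along the path.** Hold $B$ fixed. We have
$$\|R'B\|_*\le\|\Gamma^{1/2}\|_F\,\|\Gamma^{1/2}SB\|_F.$$
The squares of the two factors are exact derivatives:
$$\|\Gamma^{1/2}\|_F^2=(\log\Delta)',\qquad\|\Gamma^{1/2}SB\|_F^2=\tfrac12(\|SB\|_F^2)'.$$
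For $0<u_0\le u$, the Cauchy–Schwarz inequality therefore yields

$$\|R(u)B\|_*\le\|R(u_0)B\|_*+\Big(\tfrac12\log\frac{\Delta(u)}{\Delta(u_0)}\Big)^{1/2}\big(n-\|S(u_0)B\|_F^2\big)^{1/2}. \tag{7}$$

**Step 3: Bounded growth.** During the first $\tau$ rounds, (2) gives $W_t=W_1$. Hence $R(\tau)=\bar OS(\tau)$ with $\|\bar O\|\le1$. It follows that
$$|\det R(\tau)|\le\Delta(\tau),\qquad\|R(\tau)B\|_*\le\sqrt n\,\|S(\tau)B\|_F.$$
Also $\Delta(u)\le\Delta(T)\le\mathrm{OPT}\le e^\Lambda\Delta(\tau)$.

For $u\ge\tau$, take $u_0=\tau$ in (7) and apply Cauchy–Schwarz to its two terms. This gives $\|R(u)B\|_*\le\sqrt{n(n+\Lambda/2)}$. By (6), the adjugate in (5) has norm at most $C:=\{1+\Lambda/(2n)\}^{n/2}$. Integrating (5),

$$|\det R(T)|\le\Delta(\tau)+C\{\Delta(T)-\Delta(\tau)\}\le C\Delta(T).$$

**Step 4: Bounded spread.** By Proposition 2(a), assume $I\preceq V_t^{-1}\preceq\kappa I$. Then $\|S(u)\|$ and $\|R(u)\|$ are at most $u\sqrt\kappa$.

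For $u\in(t-1,t]$, the matrix $S(u)$ is the aligned sum for $V_1,\dots,V_{t-1},V_t/(u-t+1)^2$. Proposition 2(b) therefore gives $\|S(u)^{-1}\|\le1/u$.

Take $u_0=u/\sqrt\kappa$. Then $\|R(u_0)B\|_*\le u\|B\|_*\le n$ and $\Delta(u)/\Delta(u_0)\le\kappa^d$. Since $d\le2n$, (7) gives
$$\|R(u)B\|_*\le n(1+\sqrt{\log\kappa}).$$
Apply (6) and integrate (5) over $(0,T)$. ∎

### B.5 Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound, fix $h>0$, and put $\lambda=e^{-h}$ and $N=nq$, where the integer $q$ tends to infinity. Implicit constants depend only on $d$ and $h$. Rounds are numbered $0,\dots,N$.

**Step 1: The random sequence.** Let $\sigma_0,\dots,\sigma_{N-1}$ be independent fair signs, and let $j(t)=1+(t\bmod n)$. Define

$$\xi_t=\sum_{r<t}\sigma_r\lambda^re_{j(r)}\in\mathbb R^n,\qquad x_t=\binom{\xi_t}{1},\qquad w_t=(1-\lambda)\lambda^{-t},$$

and, with $\eta=1/(N+1)$,

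$$V_t^{-1}=w_t^2x_tx_t^\top+\eta^2I.$$

Note that $\sum_{r\le t}w_r\le\lambda^{-t}$, and that $V_0,\dots,V_t$ do not involve $\sigma_t,\sigma_{t+1},\dots$. Set

$$y_t=w_t(\xi_t-\xi_N)=-(1-\lambda)\sum_{i=0}^{N-1-t}\lambda^i\sigma_{t+i}e_{j(t+i)},\qquad B=\begin{pmatrix}I_n&0\\-\xi_N^\top&1\end{pmatrix}.$$

Then $\|y_t\|\le1$, $\det B=1$, $\|B\|=O(1)$ and $w_tx_t^\top B=(y_t^\top,w_t)$.

Given a subroot $W_t$, put $v_t=w_tW_tV_tx_t$ and $C_t=\eta W_tV_t$. Direct multiplication gives
$$W_t=w_tv_tx_t^\top+\eta C_t,\qquad v_tv_t^\top+C_tC_t^\top=W_tV_tW_t^\top\preceq I.$$
Every sum $S$ of subroots therefore satisfies

$$SB=\sum_tv_t\,(y_t^\top,w_t)+E,\qquad\|v_t\|\le1,\qquad\|E\|=O(1). \tag{8}$$

Conversely, $w_tv_tx_t^\top$ is a subroot whenever $\|v_t\|\le1$, and such choices give (8) with $E=0$.

The first $n$ columns in (8) have norm $O(N)$, and the last has norm at most $\lambda^{-N}+O(1)$. Also $\det V_0^{-1/2}\ge\eta^d$. By Hadamard's inequality, every realization has growth at most $Nh+O(\log N)$.

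**Step 2: What a predictable rule obtains.** Exchanging the order of summation, column $j\le n$ of the sum in (8) equals

$$-\sum_{r<N:\ j(r)=j}\sigma_r\Big(\lambda^r\sum_{t\le r}w_tv_t\Big).$$

The vector in parentheses has norm at most one. For a predictable rule, it is determined by $\sigma_0,\dots,\sigma_{r-1}$ and the rule's own randomness. The column is thus a sum of $q$ martingale differences, and its expected squared norm is at most $q$.

Let $H$ be the average squared norm of the first $n$ columns of $SB$. Using Hadamard's inequality again,

$$\mathbb EH\le(1+o(1))\,q,\qquad|\det S|\le(1+o(1))\,\lambda^{-N}H^{n/2}. \tag{9}$$

Both error terms are deterministic and uniform over rules.

**Step 3: What hindsight obtains.** Let $k=n\lceil\sqrt q\rceil$ and $\zeta=\sum_{i<n}\lambda^{2i}$. For $t\ge N-k$, choose $v_t=e_d$. For $t<N-k$, choose

$$v_t=-\zeta^{-1/2}\sum_{i=0}^{n-1}\lambda^i\sigma_{t+i}e_{j(t+i)},$$

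with last coordinate zero. This is a unit vector, because the $n$ directions are distinct.

Write the matrix (8), with $E=0$, in blocks as $\begin{pmatrix}F&a\\b^\top&z\end{pmatrix}$, where $F=\sum_{t<N-k}v_ty_t^\top$ is $n\times n$. Then

$$\|a\|\le\lambda^{-(N-k)},\qquad\|b\|\le k+1,\qquad z\ge\lambda^{-N}(1-\lambda^k).$$

Its determinant is $z\det(F-ab^\top/z)$, and $\|ab^\top/z\|\to0$.

For $t<N-k$, independence of the signs gives

$$\mathbb E\,v_ty_t^\top=(1-\lambda)\zeta^{-1/2}\sum_{i<n}\lambda^{2i}e_{j(t+i)}e_{j(t+i)}^\top.$$

Each run of $n$ consecutive rounds therefore contributes $(1-\lambda)\sqrt\zeta\,I_n$ to $\mathbb EF$.

Changing one sign alters at most $n$ of the $v_t$, and it alters the $y_t$ by at most $2$ in total norm. It thus changes $F$ by $O(1)$. The Efron–Stein inequality gives $\mathbb E\|F-\mathbb EF\|_F^2=O(N)$, so $F/q\to(1-\lambda)\sqrt\zeta\,I_n$ in probability. On an event $\mathcal G$ with probability tending to one,

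$$\mathrm{OPT}\ge(1-o(1))\,\lambda^{-N}\{q(1-\lambda)\sqrt\zeta\}^n. \tag{10}$$

**Step 4: The ratio.** Jensen's inequality conditional on $\mathcal G$ gives
$$\mathbb E[\mathbb 1_{\mathcal G}H^{-n/2}]\ge\mathbb P(\mathcal G)^{1+n/2}(\mathbb EH)^{-n/2}.$$
Combining this with (9) and (10),

$$\mathbb E\rho\ge(1-o(1))\{q(1-\lambda)^2\zeta\}^{n/2}=(1-o(1))\{q\tanh(h/2)(1-e^{-2nh})\}^{n/2}. \tag{11}$$

Some fixed sequence of signs has at least this expected price. By Step 1, we can take $q=(1-o(1))\Lambda/(nh)$ while keeping the growth at most $\Lambda$. Taking the supremum over $h$ gives $\gamma_d$.

**Step 5: The constant.** Choose $h=\log(12n^2)/(2n)$. The inequality $x\coth x\le1+x^2/3$ gives

$$-\log\gamma_d\le\frac{\log^2(12n^2)}{96n}+\frac{n}{2(12n^2-1)}.$$

The right side is $O(\log^2d/d)$. It is below $0.1$ at $n=2$ and $n=3$, and it decreases for $n\ge3$. Hence $\gamma_d>e^{-0.1}>0.9$ for $d\ge3$. For $d=2$, direct evaluation at the same $h$ gives $\gamma_2>0.902$. ∎

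### B.6 Proof of Corollary 1

Let $V_*$ be (3) with every $\pi_t$ replaced by $1$. Then $V_*\preceq V_t\preceq V_*/\epsilon$, so Theorems 1 and 2 give the upper bounds.

**Realizing a list of matrices.** Given positive definite $V^{(1)},\dots,V^{(\ell)}$, let $X=(i,j)$ be uniform on $\{1,\dots,\ell\}\times\{1,\dots,d\}$. Define the regressor
$$z_X=\sqrt{\ell d}\,(V^{(i)})^{1/2}e_j.$$
There are two arms, and $\pi_e$ always selects the first. Outcomes are independent standard normal variables, $f_t=0$, and $m_\theta=-\frac12(y-\theta^\top z_x)^2$. Then $\theta^\star=0$ and
$$s_t(0)=\mathbb 1_{A_t=1}\,z_{X_t}Y_t/\pi_t(1\mid X_t).$$

Let policy $i$ select the first arm with probability $\epsilon$ at contexts $(i,\cdot)$, and with probability $1/2$ elsewhere. Its score covariance $\tilde V^{(i)}$ satisfies

$$\epsilon\tilde V^{(i)}=V^{(i)}+2\epsilon\sum_{i'\ne i}V^{(i')}. \tag{12}$$

**All predictable rules.** Take $h=1$ in B.5, and list the matrices arising over all rounds and signs. There are $\ell\le2^{N+1}$ of them, and the whole list has spread at most $\kappa_N=e^{O(N)}$. If $\epsilon\le1/(2\ell\kappa_N)$, then (12) gives
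$$V^{(i)}\preceq\epsilon\tilde V^{(i)}\preceq2V^{(i)}.$$
This permits $N$ of order $\log(1/\epsilon)$.

Run the policies corresponding to $V_0,\dots,V_N$ in batches of any common length. The average weight in batch $t$, divided by $\sqrt\epsilon$, is a subroot of $V_t$. Since $W\mapsto WVW^\top$ is convex in the semidefinite order, this remains true if the variance constraint holds only on average within the batch.

The data and policies through batch $t$ are independent of $\sigma_t,\sigma_{t+1},\dots$, so (9) applies to these rescaled averages. The hindsight weights of Step 3, multiplied by $\sqrt{\epsilon/2}$, are subroots of the realized covariances. Hence (11) holds up to a factor $2^{-d/2}$, which proves the logarithmic lower bounds.

**The symmetric root.** Use the list $DP^{-1}D$ from B.2, with $r=1$ and $\kappa=1/\epsilon$. Its sum is $cI$ for some $c\le2^d$. By (12), the realized covariances are proportional to
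$$(1-2\epsilon)DP^{-1}D+2\epsilon cI.$$
Up to a common scalar, this is a list of the same form with parameter
$$\kappa'\ge\frac{1-2\epsilon}{\epsilon(1+2^{d+1})}.$$
Rescale the regressors by $L^{-1}$ and let $a\to\infty$, as in B.2. The limiting price is at least $d^{-d}(\kappa')^{(d-1)/2}$. ∎

## References

Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.

Chernousko, F. L. (1994). *State Estimation for Dynamic Systems*. CRC Press.

Cohen, M. B., Musco, C. and Pachocki, J. (2020). Online row sampling. *Theory of Computing*.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*.

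Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. *The American Statistician*.

Kurzhanski, A. B. and Varaiya, P. (2000). Ellipsoidal techniques for reachability analysis: internal approximation. *Systems & Control Letters*.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Leiner, J., Dunn, R. and Ramdas, A. (2025). Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.

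Lim, Y. and Pálfia, M. (2012). Matrix power means and the Karcher mean. *Journal of Functional Analysis*.

Lin, L., Khamaru, K. and Wainwright, M. J. (2025). Semi-parametric inference based on adaptively collected data. *Annals of Statistics*. arXiv:2303.02534.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*.

Specht, W. (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*.

Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. *SODA*. arXiv:2207.08268.

Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. *NeurIPS*.

Zhang, K. W., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.
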